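# An Elementary Proof of Safety from Matrix Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the safety theorem for matrix control barrier functions due to Ong, Xu, Bena, Jabbari and Ames. The theorem concerns a continuous control-affine system, a continuous desired controller, and a continuously differentiable symmetric matrix function whose barrier inequality is strictly feasible on the safe set. It states that the associated semidefinite safety filter is continuous near that set, and that trajectories starting in the set stay there for as long as they exist. We obtain invariance by minimizing one quadratic form jointly over time and direction. The proof differentiates no eigenvalue and needs no nonsmooth analysis, comparison lemma, perturbation theory or selection theorem. The indefinite version of the theorem follows in the same way.

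## I. Introduction

Many safety requirements, such as connectivity of a robot network, ask that a state-dependent symmetric matrix $H(x)$ stay positive semidefinite. Ong, Xu, Bena, Jabbari and Ames [1] extended control barrier functions (CBFs) [2] to such requirements. Their *matrix control barrier functions* (MCBFs) impose $\dot H\succeq-\boldsymbol\alpha(H)$, where an extended class-$\mathcal K$ function $\alpha$ acts on the eigenvalues of $H$. Their main theorem [1, Thm. 3] shows that the semidefinite program enforcing this inequality (CBF-SDP) defines a continuous and safe controller, provided the inequality is strictly feasible on the safe set. The case of linear $\alpha$ is [1, Thm. 1], and [1, Thm. 2] is a counterpart for indefinite constraints.

For linear $\alpha$, the paper [1] proves invariance by following a quadratic form $v^\top Hv$ along a trajectory. For general $\alpha$, it follows the eigenvalues, which are nonsmooth. That argument uses their generalized gradients, a nonsmooth chain rule [3], [4], Carathéodory's theorem on convex hulls, and a comparison lemma. Continuity of the controller then rests on the perturbation theory of eigenprojectors [5], a lower semicontinuity criterion for set-valued maps, and a minimal selection theorem [6].

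Later developments build on these arguments. The high-order theory in [7, Thm. 1] refers to [1] for both invariance and continuity. The optimal decay result [8, Thm. 2] tests the matrix inequality on eigenvectors and then invokes the same comparison argument, with $\alpha$ locally Lipschitz. The work [9] treats infinitely many scalar constraints, each with its own barrier inequality. For the constraints $v^\top Hv\geq0$, those inequalities match the matrix inequality when $\alpha$ is linear, but not in general.

**Statement of Contributions:** We prove all three theorems of [1], under their original hypotheses, by elementary means. The key observation is that a single quadratic form suffices even for nonlinear $\alpha$, if the vector and the time are chosen together as a minimizer. Two short subsequence arguments supply continuity. Apart from calculus and basic convexity, these proofs use only the spectral theorem and Peano's existence theorem.

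The results belong to [1], and the techniques have classical sources. The quadratic form appears in [1, Prop. 1]. Testing a matrix differential inequality on an extremal eigenvector is the idea behind Hamilton's maximum principle for tensors [10, Sec. 9]. Lemma 1 is a standard fact about matrix functions [11, Ch. 6]. Lemma 2 specializes the argument behind Berge's maximum theorem [12]; see [13] for related results on safety filters. Our contribution is the short, complete proof that these ideas give together.

## II. Background on Safety

### A. Notation

We write $\mathbb S^p$ for the real symmetric $p\times p$ matrices, $I$ for the identity, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The class $\mathcal K^{\rm e}$ consists of the continuous, strictly increasing functions $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. The function $H:\mathbb R^n\to\mathbb S^p$ is always continuously differentiable, and $L_FH$ is its entrywise Lie derivative along a vector field $F$.

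Let $A=V\Lambda V^\top\in\mathbb S^p$, with $V$ orthogonal and $\Lambda$ diagonal. For $\alpha\in\mathcal K^{\rm e}$, set

$$\boldsymbol\alpha(A)=V\operatorname{diag}\big(\alpha(\Lambda_{11}),\dots,\alpha(\Lambda_{pp})\big)V^\top.\tag{1}$$

If $Av=\mu v$, then the $j$-th entry of $V^\top v$ vanishes unless $\Lambda_{jj}=\mu$. Hence

$$Av=\mu v\quad\Longrightarrow\quad\boldsymbol\alpha(A)v=\alpha(\mu)v.\tag{2}$$

Since eigenvectors span $\mathbb R^p$, the matrix (1) does not depend on the decomposition chosen.

### B. Forward and Control Invariance

We work with autonomous systems

$$\dot x=F(x)\tag{3}$$

and control-affine systems

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m.\tag{4}$$

The maps $f$ and $g$ and the desired controller $k_{\rm d}:\mathbb R^n\to\mathbb R^m$ are assumed continuous. We assume neither Lipschitz continuity nor uniqueness of solutions. Solutions are understood in the sense of Carathéodory, so a solution of (3) is continuously differentiable while it lies in an open set where $F$ is continuous.

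**Definition 1** *(Invariance):* A set $\mathcal C$ is **forward invariant** for (3) if every solution with $x(0)\in\mathcal C$ lies in $\mathcal C$ at all times $t\geq0$ at which it is defined. It is **control invariant** for (4) if each $x(0)\in\mathcal C$ admits an input signal and a corresponding trajectory in $\mathcal C$ that either exists for all $t\geq0$ or escapes to infinity in finite time. $\diamond$

**Remark 1** *(Finite escape):* The allowance for finite escape is implicit in [1], and the theorem requires it. For example, $\dot x=x^2$ with $g=0$ and $H(x)=x-1$ satisfies the hypotheses of Theorem 1, yet every solution in $\mathcal C=[1,\infty)$ blows up. Escape cannot occur when $\mathcal C$ is compact. $\bullet$

We use Peano's theorem in the following form [14, Ch. II]. If $F$ is continuous on an open set $\mathcal E$, then from each point of $\mathcal E$ there is a solution in $\mathcal E$ that either exists for all $t\geq0$ or eventually leaves every compact subset of $\mathcal E$.

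Finally, let $\mathcal C$ be closed and $\mathcal E\supset\mathcal C$ open. A solution that starts in $\mathcal C$ and leaves it has an **exit interval** $[0,T]$, meaning that

$$x(0)\in\mathcal C,\qquad x([0,T])\subset\mathcal E,\qquad x(T)\notin\mathcal C.$$

Indeed, let $t_0=\inf\{t\geq0\mid x(t)\notin\mathcal C\}$. The solution lies in $\mathcal C$ on $[0,t_0]$, and hence in $\mathcal E$ for slightly longer. Any $T>t_0$ close enough to $t_0$ with $x(T)\notin\mathcal C$ will do.

## III. Semidefinite Matrix Constraints

This section proves the main theorem, which concerns the closed set

$$\mathcal C=\{x\in\mathbb R^n\mid H(x)\succeq0\}.\tag{5}$$

### A. Barrier Condition

**Proposition 1** *(Matrix Barrier Condition):* Let $\alpha\in\mathcal K^{\rm e}$, and let $F$ be continuous on an open set $\mathcal E$ containing the set $\mathcal C$ in (5). If

$$L_FH(x)\succeq-\boldsymbol\alpha(H(x))\qquad\text{for all }x\in\mathcal E,\tag{6}$$

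then $\mathcal C$ is forward invariant for (3).

*Proof.* Otherwise, some solution has an exit interval $[0,T]$. The continuous function

$$\xi(t,v)=v^\top H(x(t))\,v,\qquad t\in[0,T],\ \|v\|=1,$$

has compact domain, so it attains its minimum $\mu$ at some $(\tau,v)$. We have $\mu<0$ because $x(T)\notin\mathcal C$, and then $\tau>0$ because $x(0)\in\mathcal C$.

Minimality in $v$ says that $H(x(\tau))-\mu I$ is positive semidefinite and that its quadratic form vanishes at $v$. Thus $H(x(\tau))v=\mu v$. Minimality in $t$ says that the left derivative of $\xi(\cdot,v)$ at $\tau$ is nonpositive. By (6) and (2),

$$0\geq v^\top L_FH(x(\tau))\,v\geq-v^\top\boldsymbol\alpha\big(H(x(\tau))\big)v=-\alpha(\mu)>0,$$

which is a contradiction. $\blacksquare$

The joint minimization is what accommodates a nonlinear $\alpha$. An arbitrary vector with $v^\top Hv<0$ would not work. For $H=\operatorname{diag}(-1,2)$, $\alpha(r)=r^3$ and $v=(2,1)$, we have $v^\top Hv=-2$ but $v^\top\boldsymbol\alpha(H)v=4$. A minimizer is an eigenvector, and on eigenvectors the two signs agree.

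### B. Continuity of the Safety Filter

With $g_i$ denoting the columns of $g$, write

$$\dot H(x,u)=L_fH(x)+\sum_{i=1}^mL_{g_i}H(x)\,u_i.$$

**Definition 2** *(Matrix CBF [1]):* The function $H$ is an **MCBF** for (4), with $\alpha\in\mathcal K^{\rm e}$, if every $x$ in the set (5) admits an input $u\in\mathbb R^m$ such that

$$\dot H(x,u)\succ-\boldsymbol\alpha(H(x)).\tag{7}$$

We first show that the right side of (7) is continuous, and then that continuity passes from the constraint to the filter.

**Lemma 1** *(Continuity of Matrix Functions):* For $\alpha\in\mathcal K^{\rm e}$, the map $\boldsymbol\alpha:\mathbb S^p\to\mathbb S^p$ is continuous.

*Proof.* Let $A_i\to A$, with spectral decompositions $A_i=V_i\Lambda_iV_i^\top$. The factors are bounded, so every subsequence has a further subsequence along which $V_i\to V$ and $\Lambda_i\to\Lambda$. The limit $A=V\Lambda V^\top$ is again a spectral decomposition. By (1) and continuity of $\alpha$, we have $\boldsymbol\alpha(A_i)\to\boldsymbol\alpha(A)$ along this further subsequence. Hence the whole sequence converges to $\boldsymbol\alpha(A)$. $\blacksquare$

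**Lemma 2** *(Continuity of the Nearest Feasible Input):* Let $M:\mathbb R^n\times\mathbb R^m\to\mathbb S^p$ be continuous, and affine in its second argument. Call $u$ *feasible* at $x$ if $M(x,u)\succeq0$, and *strictly feasible* if $M(x,u)\succ0$. Then the set $\mathcal E$ of states having a strictly feasible input is open. On $\mathcal E$, there is a unique feasible input $k(x)$ nearest to $k_{\rm d}(x)$, and $k$ is continuous.

*Proof.* An input that is strictly feasible at $x$ remains so at nearby states, so $\mathcal E$ is open. At $x\in\mathcal E$, the feasible inputs form a nonempty closed convex set, which has exactly one point nearest to $k_{\rm d}(x)$.

Let $x_i\to x$ in $\mathcal E$, and let $w$ be any strictly feasible input at $x$. For large $i$, it is feasible at $x_i$, so

$$\|k(x_i)-k_{\rm d}(x_i)\|\leq\|w-k_{\rm d}(x_i)\|.$$

The sequence $k(x_i)$ is therefore bounded. By continuity of $M$ and $k_{\rm d}$, each of its cluster points $u$ is feasible at $x$ and satisfies

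$$\|u-k_{\rm d}(x)\|\leq\|w-k_{\rm d}(x)\|.\tag{8}$$

Since $M(x,\cdot)$ is affine, $(1-\theta)k(x)+\theta w$ is strictly feasible at $x$ for $\theta\in(0,1]$, so it may replace $w$ in (8). Letting $\theta\to0$ gives $\|u-k_{\rm d}(x)\|\leq\|k(x)-k_{\rm d}(x)\|$, and uniqueness forces $u=k(x)$. A bounded sequence with only one cluster point converges, so $k(x_i)\to k(x)$. $\blacksquare$

### C. Safety

**Theorem 1** *(Safety from MCBF [1, Thms. 1 and 3]):* Let $f$, $g$ and $k_{\rm d}$ be continuous, and let $H$ be an MCBF for (4) with $\alpha\in\mathcal K^{\rm e}$. Then the CBF-SDP

$$\begin{aligned}k(x)=\operatorname*{argmin}_{u\in\mathbb R^m}\quad&\|u-k_{\rm d}(x)\|^2\\ \text{s.t.}\quad&\dot H(x,u)\succeq-\boldsymbol\alpha(H(x))\end{aligned}\tag{9}$$

is well defined and continuous on an open set $\mathcal E$ containing the set $\mathcal C$ in (5). Moreover, $\mathcal C$ is forward invariant under the feedback $u=k(x)$ and is control invariant for (4).

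*Proof.* The map $M(x,u)=\dot H(x,u)+\boldsymbol\alpha(H(x))$ is affine in $u$, and it is continuous by Lemma 1. By Lemma 2, $k$ is well defined and continuous on the open set $\mathcal E$ where (7) has a solution. This set contains $\mathcal C$ by Definition 2.

The field $F=f+gk$ is continuous on $\mathcal E$ and satisfies (6), so Proposition 1 gives forward invariance.

From each point of $\mathcal C$, Peano's theorem provides a closed-loop solution, and this solution stays in $\mathcal C$. Closed bounded subsets of $\mathcal C$ are compact subsets of $\mathcal E$, so the solution exists for all $t\geq0$ or escapes to infinity. The signal $u(t)=k(x(t))$ thus establishes control invariance. $\blacksquare$

The choice $\alpha(r)=c_\alpha r$ with $c_\alpha>0$ gives $\boldsymbol\alpha(H)=c_\alpha H$, which is the exponential case [1, Thm. 1]. The proof uses only two properties of $\alpha$: it is continuous, and it is negative at negative arguments.

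## IV. Indefinite Matrix Constraints

Let $\lambda_1(x)\leq\dots\leq\lambda_p(x)$ be the eigenvalues of $H(x)$. The formula $\lambda_p(x)=\max_{\|v\|=1}v^\top H(x)v$ gives $|\lambda_p(x)-\lambda_p(y)|\leq\|H(x)-H(y)\|$. Hence $\lambda_p$ is continuous, and the set

$$\mathcal C=\{x\mid H(x)\not\prec0\}=\{x\mid\lambda_p(x)\geq0\}\tag{10}$$

is closed. For this set, [1] replaces $\boldsymbol\alpha(H(x))$ by the continuous matrix function

$$B(x)=\alpha(\lambda_p(x))I+c_\perp\big(\lambda_p(x)I-H(x)\big),\tag{11}$$

where $\alpha\in\mathcal K^{\rm e}$ and $c_\perp\geq0$.

**Proposition 2** *(Indefinite Barrier Condition):* Let $F$ be continuous on an open set $\mathcal E$ containing the set $\mathcal C$ in (10). If

$$L_FH(x)\succeq-B(x)\qquad\text{for all }x\in\mathcal E,\tag{12}$$

then $\mathcal C$ is forward invariant for (3).

*Proof.* Otherwise, take an exit interval $[0,T]$ and a number $\mu$ with $\lambda_p(x(T))<\mu<0$. Let $\tau$ be the last time in $[0,T]$ at which $\lambda_p(x(\tau))\geq\mu$. Then $\tau<T$ and $\lambda_p(x(\tau))=\mu$. Choose a unit vector $v$ with $H(x(\tau))v=\mu v$. The second term of (11) annihilates $v$, so

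$$v^\top L_FH(x(\tau))\,v\geq-\alpha(\mu)>0.$$

Thus $\lambda_p(x(t))\geq v^\top H(x(t))v>\mu$ just after $\tau$, contrary to the choice of $\tau$. $\blacksquare$

**Definition 3** *(Indefinite MCBF [1]):* The function $H$ is an **indefinite MCBF** for (4), with $\alpha\in\mathcal K^{\rm e}$ and $c_\perp\geq0$, if every $x$ in the set (10) admits an input $u$ such that $\dot H(x,u)\succ-B(x)$. $\diamond$

**Theorem 2** *(Safety from Indefinite MCBF [1, Thm. 2]):* Let $f$, $g$ and $k_{\rm d}$ be continuous, and let $H$ be an indefinite MCBF for (4). Then all conclusions of Theorem 1 hold for the set (10), with the constraint in (9) replaced by $\dot H(x,u)\succeq-B(x)$.

*Proof.* Lemma 2, applied to $M(x,u)=\dot H(x,u)+B(x)$, shows that $k$ is well defined and continuous on an open set $\mathcal E\supset\mathcal C$. The field $F=f+gk$ satisfies (12), so Proposition 2 gives forward invariance. Control invariance follows from Peano's theorem exactly as in Theorem 1. $\blacksquare$

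## V. Further Discussions

### A. Spectral Analysis

The nonsmooth argument of [1] also bounds the rate at which eigenvalues decay [1, Props. 4 and 6]. The theorems above do not need these bounds, but they too have a short proof.

We use Weyl's monotonicity theorem [15, Sec. 4.3]: if $A\preceq A'$, then the $j$-th smallest eigenvalue of $A$ is at most that of $A'$. Since $A\preceq A'+\|A-A'\|I$ for all $A,A'\in\mathbb S^p$, it follows that each ordered eigenvalue is a $1$-Lipschitz function of the matrix.

**Proposition 3** *(Bounds on Eigenvalues):* Let $F$ be continuous on an open set $\mathcal E$, and let $x(\cdot)$ be a solution of (3) in $\mathcal E$. Under (6), the bound

$$\frac{d}{dt}\lambda_j(x(t))\geq-\alpha\big(\lambda_j(x(t))\big)\tag{13}$$

holds for every $j$ and almost every $t$. Under (12), it holds for $j=p$ and almost every $t$.

*Proof.* The function $\lambda_j\circ x$ is locally Lipschitz, hence differentiable almost everywhere. Fix a time $t>0$ at which it is differentiable, and put $y=x(t)$. Let $N=\boldsymbol\alpha(H(y))$ under (6), and $N=B(y)$ under (12). As $s\downarrow0$,

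$$H(x(t-s))=H(y)-sL_FH(y)+o(s)\preceq H(y)+sN+o(s)I.$$

The eigenvalues of $H(y)+sN$ are the images of those of $H(y)$ under, respectively,

$$r\mapsto r+s\alpha(r)\qquad\text{or}\qquad r\mapsto r+s\alpha(\lambda_p(y))+sc_\perp(\lambda_p(y)-r).$$

Both maps are increasing for small $s$, so they preserve the order of the eigenvalues. For the stated indices $j$, Weyl's theorem gives

$$\lambda_j(x(t-s))\leq\lambda_j(y)+s\alpha(\lambda_j(y))+o(s).$$

Rearranging, dividing by $s$ and letting $s\downarrow0$ yields (13). $\blacksquare$

### B. Comparison with the Original Proof

The table lists what each step of the main theorem requires.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Forward invariance | Generalized gradients of eigenvalues, nonsmooth chain rule, Carathéodory's convex hull theorem, comparison lemma | The sign of one ordinary derivative at a minimum |
| Continuity of $\boldsymbol\alpha(H)$ | Perturbation theory of eigenprojectors, grouped by multiplicity | A convergent subsequence of decompositions |
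| Continuity of the filter | Lipschitz continuity of eigenvalues, lower semicontinuity of the feasible set, minimal selection theorem | Comparison with a strictly feasible input |

The largest saving is in the first row. For linear $\alpha$, the invariance argument in [1] is already elementary and the second step is trivial, so in that special case only the third row represents a gain.

## VI. Conclusion

We have reproved the exponential, general and indefinite safety theorems of [1] for continuous dynamics and continuously differentiable matrix functions, under the same strict feasibility conditions. A trajectory can be prevented from leaving the safe set by testing the barrier inequality on one eigenvector at one instant. Repeated eigenvalues therefore need no special treatment.
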